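# A Short Proof of the Bias and Variance Bounds for Discounted Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restarting a Markov chain at a constant rate shortens its correlations but moves its stationary distribution. Che and Dong bound the resulting bias and asymptotic variance under Wasserstein ergodicity. We give a short derivation of both bounds by integrating one function, the discounted value function, and its square against the stationarity equation. The variance bound as originally stated is false: a two-state chain shows that it lacks a factor $1+\gamma\kappa<2$, where $\gamma$ is the discount factor and $\kappa$ is the ergodicity constant. We prove the corrected theorem under the original hypotheses, with a smaller power of the ergodicity prefactor in the final bound. The same calculation gives their theorem on the Poisson equation, with improved constants and without regenerative limit theory.

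## 1 Introduction

Let $P$ be a Markov kernel with stationary distribution $\pi$, and let $f$ be a cost function. Given a discount factor $\gamma$ and a restart distribution $\nu$, the discounted chain has kernel

$$P_\gamma(x,\cdot)=\gamma P(x,\cdot)+(1-\gamma)\nu(\cdot).$$

Write $\pi_\gamma$ for its stationary distribution and $(X_k^\gamma)$ for its stationary version. When a time average of this chain is used to estimate $\pi f$, two quantities govern the error:

1. The bias $\pi_\gamma f-\pi f$.
2. The asymptotic variance

$$\sigma_\gamma^2(f)=\mathrm{var}\big(f(X_0^\gamma)\big)+2\sum_{k=1}^\infty \mathrm{cov}\big(f(X_0^\gamma),f(X_k^\gamma)\big). \tag{1}$$

The main theorem of Che and Dong [n.d., Theorem 1] bounds both for Lipschitz $f$ and Wasserstein ergodic $P$. Their second theorem concerns estimating the solution of the Poisson equation by a sum stopped at a geometric time.

In this paper, we obtain all of these bounds from the discounted value function

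$$h_\gamma=\sum_{k=0}^\infty\gamma^k(P^kf-\pi f). \tag{2}$$

A restart changes $\gamma Pg$ only by a constant, and covariances ignore constants. This leads to the exact formulas

$$\pi_\gamma f-\pi f=(1-\gamma)(\nu h_\gamma-\pi h_\gamma),\qquad \sigma^2_\gamma(f)=\mathrm{var}_{\pi_\gamma}(h_\gamma)-\mathrm{var}_{\pi_\gamma}(\gamma Ph_\gamma). \tag{3}$$

Both right-hand sides are controlled by the Lipschitz constant of $h_\gamma$, which is bounded by a geometric series.

One inequality in the original theorem cannot be proved, because it is false (Example 3.1). We prove it with the additional factor $1+\gamma\kappa$, and show that no smaller function of $\gamma$ and $\kappa$ suffices. The other inequalities of the two theorems are proved as stated or in a stronger form.

### 1.1 Related literature

The closest work is that of Che and Dong [n.d.]. They bound the bias by expanding $\pi_\gamma$ in a series. For the variance, they transfer Wasserstein ergodicity to $P_\gamma$, bound the steady-state variance by an iterated variance decomposition, estimate the autocovariances, and then decompose the one-step variance of $P_\gamma$. Their second theorem also uses the variance formula in the regenerative central limit theorem and the covariance between a cycle's length and its cost.

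Here the two variance decompositions become one algebraic identity (Lemma 2), and the autocovariance series becomes a difference of squares. No Wasserstein estimate for $P_\gamma$ and no limit theorem is needed. We keep two of their steps and reprove them: the Lipschitz estimate for $P^k$, and a telescoping sum for the steady-state variance. Both go back to Ollivier [2009] and Joulin and Ollivier [2010].

Joulin and Ollivier [2010] also bound the variance of finite time averages, and Papp and Power [2026] give a short martingale proof of such a bound. These results assume contraction in a single step, with one-step variances that are bounded or dominated by a Lipschitz function. The present setting allows a prefactor in the contraction and requires only integrable one-step variances.

The use of the Poisson equation is classical. The first formula in (3) is an instance of the perturbation identity of Schweitzer [1968]; see Rudolf and Schweizer [2018] for perturbation bounds in Wasserstein distance. The second is a form of the usual expression for an asymptotic variance [Meyn and Tweedie, 1993, Chapter 17]. Che and Dong use that expression in their $M/M/1$ example, and they note that $h_\gamma$ solves the Poisson equation of $P_\gamma$ when $\nu=\pi$. Hofstadler [2026] constructs Lipschitz solutions by a Neumann series under Wasserstein contraction. Our second-moment expansion for the stopped sum is in the spirit of Sobel [1982] and Tamar et al. [2016]. Our contribution is the shorter proof built from these ideas, together with the corrected constants. None of the cited results is assumed.

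### 1.2 Notations

The state space $\mathcal X$ is Polish, $d$ is a lower semicontinuous metric on it, and all functions are Borel. We write $\|g\|_{\mathrm{Lip}}$ for the Lipschitz constant of $g$ with respect to $d$. For probability measures $\alpha$ and $\beta$, the Wasserstein distance $W(\alpha,\beta)$ is the infimum of $\mathbb E\,d(X,Y)$ over their couplings. Suppose it is finite. Integration against a coupling shows that a Lipschitz function $g$ that is integrable under one measure is integrable under the other, and that

$$|\alpha g-\beta g|\le \|g\|_{\mathrm{Lip}}W(\alpha,\beta). \tag{4}$$

The variance

$$\mathrm{var}_\alpha(g)=\frac12\iint (g(x)-g(y))^2\,\alpha(dx)\,\alpha(dy) \tag{5}$$

is finite exactly when $g\in L^2(\alpha)$. With suprema taken over 1-Lipschitz $g$, put

$$V_\alpha=\sup_g\mathrm{var}_\alpha(g),\qquad V_P(z)=V_{\delta_zP},\qquad D(\alpha,\beta)=\sup_g(\alpha g-\beta g)^2.$$

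The variance bounds involve the quantity

$$M_\gamma=\gamma\,\pi_\gamma V_P+(1-\gamma)V_\nu+\gamma(1-\gamma)\,\pi_\gamma D(\delta_zP,\nu),$$

where $\pi_\gamma$ integrates the variable $z$. Lastly, we abbreviate $T=\gamma P$.

## 2 Preliminaries

This section gives the hypotheses and the two lemmas that we use. All proofs are in Appendix A.

### 2.1 Wasserstein ergodicity

Fix $\gamma\in[0,1]$, with $\pi_1=\pi$.

**Assumption 1** (Wasserstein ergodicity). *For some $C\ge1$ and $\kappa\in[0,1)$,*

$$W(\delta_xP^k,\delta_yP^k)\le C\kappa^k d(x,y)\quad\text{for all } x,y\in\mathcal X \text{ and } k\ge 1.$$

**Assumption 2** (Finite moments). *The quantities $W(\nu,\pi)$, $V_\nu$, $\pi_\gamma V_P$ and $\pi_\gamma D(\delta_zP,\nu)$ are finite.*

Che and Dong require a strict inequality in the first assumption and impose the second for every $\gamma$. Their hypotheses therefore imply ours.

**Lemma 1.** *Under Assumptions 1 and 2, every Lipschitz function $g$ is integrable under $\nu$, $\pi$ and each $\delta_xP^k$. The function $w(x)=W(\delta_x,\pi)$ is finite and 1-Lipschitz, and for $k\ge0$,*

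$$\|P^kg\|_{\mathrm{Lip}}\le C\kappa^k\|g\|_{\mathrm{Lip}},\qquad |P^kg-\pi g|\le C\kappa^k\|g\|_{\mathrm{Lip}}\,w.$$

### 2.2 Properties of the discounted Markov chain

The stationarity equation of the discounted chain is

$$\pi_\gamma=\gamma\,\pi_\gamma P+(1-\gamma)\nu. \tag{6}$$

For $\gamma<1$, iteration shows that its unique solution is $\pi_\gamma=(1-\gamma)\sum_{k\ge0}\nu T^k$. Integrating a function and its square against (6) gives the next lemma.

**Lemma 2.** *Under Assumptions 1 and 2, every Lipschitz function $g\in L^2(\pi_\gamma)$ satisfies*

$$\pi_\gamma(g-Tg)=(1-\gamma)\nu g,\qquad \mathrm{var}_{\pi_\gamma}(g)-\mathrm{var}_{\pi_\gamma}(Tg)\le M_\gamma\|g\|_{\mathrm{Lip}}^2.$$

## 3 Steady-state estimation

We now state the main theorem, compare it with the original, and show that its bounds are attained.

### 3.1 Bias and variance quantification

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $f$ be Lipschitz. Then the bias and the steady-state variance obey*

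$$|\pi f-\pi_\gamma f|\le C\|f\|_{\mathrm{Lip}}\frac{1-\gamma}{1-\gamma\kappa}W(\nu,\pi), \tag{7}$$

$$V_{\pi_\gamma}\le \frac{C^2M_\gamma}{1-(\gamma\kappa)^2}. \tag{8}$$

*The series (1) converges, and its sum obeys both*

$$\sigma_\gamma^2(f)\le C\|f\|_{\mathrm{Lip}}^2\frac{1+\gamma\kappa}{1-\gamma\kappa}V_{\pi_\gamma} \tag{9}$$

*and*

$$\sigma_\gamma^2(f)\le C^2\|f\|_{\mathrm{Lip}}^2\frac{M_\gamma}{(1-\gamma\kappa)^2}. \tag{10}$$

Theorem 1 of Che and Dong asserts (7) together with

$$\sigma_\gamma^2(f)\le \frac{C\|f\|_{\mathrm{Lip}}^2V_{\pi_\gamma}}{1-\gamma\kappa}\le \frac{C^3\|f\|_{\mathrm{Lip}}^2M_\gamma}{(1-\gamma\kappa)^2(1+\gamma\kappa)}. \tag{11}$$

The two statements compare as follows. First, the right inequality in (11) is (8). Second, the left inequality is (9) without the factor $1+\gamma\kappa$. The discrepancy arises in their Appendix B.2, where the supremum of $\iint(g(x)-g(y))^2\pi(dx)\pi(dy)$ is taken to be $V_\pi$ instead of $2V_\pi$. Third, chaining (8) and (9) would give (10) with $C^3$ in place of $C^2$, so the direct argument saves a factor $C$. In particular, (10) implies the outer bound in (11) whenever $C\ge1+\gamma\kappa$. Lastly, $2C$ is an admissible constant in Assumption 1 whenever $C$ is. With that constant and the same $\kappa$, the original theorem follows word for word from (7)–(9).

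### 3.2 Sharpness and the efficiency-accuracy tradeoff

**Example 3.1.** Let $\mathcal X=\{-1,1\}$, $d(x,y)=|x-y|$, $f(x)=x$ and $\kappa\in(0,1)$, and set

$$P(x,x)=\frac{1+\kappa}2,\qquad P(x,-x)=\frac{1-\kappa}2.$$

Then $\pi$ is uniform, $Pf=\kappa f$, and $W(\delta_1P^k,\delta_{-1}P^k)=2\kappa^k$. Thus Assumption 1 holds with $C=1$, and its strict version holds with any $C>1$. The 1-Lipschitz functions are $a+bf$ with $|b|\le1$, so $f$ attains every supremum in Section 1.2.

For $\nu=\delta_1$, we have $W(\nu,\pi)=1$, and (6) gives $\pi_\gamma f=(1-\gamma)/(1-\gamma\kappa)$. This is equality in (7) with $C=1$.

For $\nu=\pi$, we have $\pi_\gamma=\pi$, $V_\pi=1$, $V_P=1-\kappa^2$, $D(\delta_zP,\nu)=\kappa^2$ and $P_\gamma f=\gamma\kappa f$. Hence

$$M_\gamma=1-(\gamma\kappa)^2,\qquad \sigma_\gamma^2(f)=\frac{1+\gamma\kappa}{1-\gamma\kappa}.$$

This is equality in (8), (9) and (10) with $C=1$. If $\kappa=3/4$, $\gamma=2/3$ and $C=1.1$, then all the hypotheses of Che and Dong hold, but (11) reads $3\le2.2\le2.662$. Letting $C\downarrow1$ shows that the factor $1+\gamma\kappa$ cannot be reduced, even under the strict version of Assumption 1.

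The correction does not affect their choice of discount factor. Put $M=\sup_\gamma M_\gamma$. For a sample size $n$, (7) and (10) give

$$|\pi f-\pi_\gamma f|^2+\frac{\sigma_\gamma^2(f)}n\le C^2\|f\|_{\mathrm{Lip}}^2\,\frac{(1-\gamma)^2W(\nu,\pi)^2+M/n}{(1-\gamma\kappa)^2}.$$

The last fraction is exactly the approximate mean squared error that they minimize.

## 4 Poisson equation estimation

Let $\gamma<1$, and let $(X_k)$ be the chain with kernel $P$ started at $x$. Let $\tau_\gamma$ be independent of the chain, with $\mathbb P(\tau_\gamma>k)=\gamma^k$ for $k\ge0$. The stopped sum

$$S=\sum_{k=0}^{\tau_\gamma-1}(f(X_k)-\pi f)$$

has mean $h_\gamma(x)$. It serves as an estimator of $\bar h(x)=\sum_{k\ge0}(P^kf(x)-\pi f)$, the centered solution of the Poisson equation $(I-P)\bar h=f-\pi f$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\nu=\delta_x$ and $\gamma<1$, and let $f$ be Lipschitz. Then*

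$$|h_\gamma(x)-\bar h(x)|\le C\|f\|_{\mathrm{Lip}}\frac{\kappa(1-\gamma)}{(1-\kappa)(1-\gamma\kappa)}W(\delta_x,\pi)$$

*and*

$$\mathbb E[\tau_\gamma]\,\mathbb E_x[S^2]\le C^2\|f\|_{\mathrm{Lip}}^2\left(\frac{M_\gamma}{(1-\gamma)^2(1-\gamma\kappa)^2}+\frac{1+\gamma\kappa}{(1-\gamma\kappa)^3}W(\delta_x,\pi)^2\right).$$

This implies Theorem 2 of Che and Dong as stated. Their bias bound is the same. Their second bound has $\mathrm{var}_x(S)$ in place of $\mathbb E_x[S^2]$, $2C^3M$ in place of $C^2M_\gamma$, and $2$ in place of $1+\gamma\kappa$.

## 5 Conclusion

The bias and the asymptotic variance of a discounted chain both follow from its stationarity equation, applied to the discounted value function. This gives a short proof of the main theorem of Che and Dong, in a corrected form whose bounds are attained by a two-state chain. It also gives their theorem on the Poisson equation with smaller constants. The orders in $\gamma$ and $\kappa$ of all their bounds are confirmed.

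## References

Ethan Che and Jing Dong. Discounting in Markov chain estimation. Manuscript, n.d.

Julian Hofstadler. Pathwise stability of Wasserstein contractive Markov chain Monte Carlo. arXiv:2602.19119, 2026.

Aldéric Joulin and Yann Ollivier. Curvature, concentration and error estimates for Markov chain Monte Carlo. *The Annals of Probability*, 38(6):2418–2442, 2010.

Sean Meyn and Richard Tweedie. *Markov Chains and Stochastic Stability*. Springer-Verlag, 1993.

Yann Ollivier. Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis*, 256(3):810–864, 2009.

Tamás P. Papp and Sam Power. Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272, 2026.

Daniel Rudolf and Nikolaus Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24(4A):2610–2639, 2018.

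Paul J. Schweitzer. Perturbation theory and finite Markov chains. *Journal of Applied Probability*, 5(2):401–413, 1968.

Matthew J. Sobel. The variance of discounted Markov decision processes. *Journal of Applied Probability*, 19(4):794–802, 1982.

Aviv Tamar, Dotan Di Castro, and Shie Mannor. Learning the variance of the reward-to-go. *Journal of Machine Learning Research*, 17:1–36, 2016.

## A Proofs of the technical results

Throughout the appendix, $r=\gamma\kappa$, and $\mathrm{var}$ and $\mathrm{cov}$ are taken under $\pi_\gamma$. Both theorems are trivial for constant $f$. After shifting and scaling, we may therefore assume that $\pi f=0$ and $\|f\|_{\mathrm{Lip}}=1$. We write $h=h_\gamma=\sum_{k\ge0}T^kf$.

### A.1 Proof of Lemma 1

*Proof.* By Assumption 2, $V_\nu<\infty$, and $V_P(z)<\infty$ for some $z$. So Lipschitz functions are integrable under $\nu$ and $\delta_zP$. They are then integrable under $\pi$ and every $\delta_xP$, since $W(\nu,\pi)$ and $W(\delta_zP,\delta_xP)$ are finite. In particular, $w(x)=\int d(x,y)\pi(dy)$ is finite, and it is 1-Lipschitz by the triangle inequality.

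By (4) and Assumption 1, $P$ preserves Lipschitz functions. Hence $P^k|g|$ is finite, and the same two facts give

$$|P^kg(x)-P^kg(y)|\le C\kappa^k\|g\|_{\mathrm{Lip}}\,d(x,y).$$

This is the first bound. Integrating over $y$ under $\pi$ gives the second. □

### A.2 Proof of Lemma 2

*Proof.* The identity is (6) applied to $g$. Neither side of the inequality changes when a constant is added to $g$, so assume $\nu g=0$. By the identity, $g$ and $Tg$ then have the same mean under $\pi_\gamma$. Applying (6) to $g^2$, we get

$$\begin{aligned}
\mathrm{var}(g)-\mathrm{var}(Tg)&=\pi_\gamma (g^2)-\gamma^2\pi_\gamma\big[(Pg)^2\big]\\
&=\gamma\,\pi_\gamma\big[P(g^2)-(Pg)^2\big]+(1-\gamma)\,\nu (g^2)+\gamma(1-\gamma)\,\pi_\gamma\big[(Pg)^2\big].
\end{aligned}$$

All terms are finite, because $\gamma\pi_\gamma[(Pg)^2]\le\gamma\pi_\gamma P(g^2)\le\pi_\gamma (g^2)$. Since $\nu g=0$, each of the three terms is at most $\|g\|^2_{\mathrm{Lip}}$ times the corresponding term of $M_\gamma$. □

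### A.3 Proof of Theorem 1

*Proof.* We begin with (8). Let $g$ be bounded and 1-Lipschitz, shifted so that $\pi g=0$. By Lemma 1, $\|T^kg\|_{\mathrm{Lip}}\le Cr^k$, and the uniformly bounded functions $T^kg$ tend to $0$ pointwise. Thus $\mathrm{var}(T^kg)\to0$, and Lemma 2 gives

$$\mathrm{var}(g)=\sum_{k\ge0}\big[\mathrm{var}(T^kg)-\mathrm{var}(T^{k+1}g)\big]\le\frac{C^2M_\gamma}{1-r^2}.$$

For unbounded $g$, apply this to $\max(-m,\min(g,m))$ and let $m\to\infty$, using Fatou's lemma in (5). This proves (8). In particular, all Lipschitz functions lie in $L^2(\pi_\gamma)$.

By Lemma 1, $|T^kf|\le Cr^kw$, and $w$ is Lipschitz. So the series for $h$ converges pointwise and in $L^2(\pi_\gamma)$, and it can be integrated term by term under $\pi$ and each $\delta_xP$. Therefore

$$f=h-Th,\qquad \pi h=0,\qquad \|h\|_{\mathrm{Lip}}\le\frac{C}{1-r},\qquad \|Th\|_{\mathrm{Lip}}\le\frac{Cr}{1-r}.$$

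For the bias, Lemma 2 with $g=h$ gives $\pi_\gamma f=(1-\gamma)(\nu h-\pi h)$. Now (7) follows from (4).

For the asymptotic variance, recall that $P_\gamma g-Tg=(1-\gamma)\nu g$ is constant and that $T$ maps constants to constants. So $P_\gamma^kf-T^kf$ is constant for every $k$, and (1) becomes

$$\sigma_\gamma^2(f)=\mathrm{cov}\Big(f,\;f+2\sum_{k\ge1}T^kf\Big)=\mathrm{cov}(h-Th,\;h+Th)=\mathrm{var}(h)-\mathrm{var}(Th). \tag{12}$$

Lemma 2 bounds the last expression by $M_\gamma\|h\|_{\mathrm{Lip}}^2$, which gives (10). The Cauchy–Schwarz inequality bounds $\mathrm{cov}(f,h+Th)$ by $\|h+Th\|_{\mathrm{Lip}}V_{\pi_\gamma}$, which gives (9). □

### A.4 Proof of Theorem 2

*Proof.* By Lemma 1, $|h(x)-\bar h(x)|\le Cw(x)\sum_{k\ge0}(1-\gamma^k)\kappa^k$. Summing the series gives the first bound.

For the second, expand $S^2$. For $i,j\ge0$, independence and the Markov property give

$$\mathbb E_x\big[f(X_i)f(X_{i+j})\mathbf 1_{\{\tau_\gamma>i+j\}}\big]=T^i(f\,T^jf)(x).$$

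Sum over $i$ and $j$, counting each $j\ge1$ twice. Since $\pi_\gamma=(1-\gamma)\sum_i\delta_xT^i$, we obtain from (12) that

$$(1-\gamma)\,\mathbb E_x[S^2]=\pi_\gamma\big[f\,(h+Th)\big]=\sigma_\gamma^2(f)+\pi_\gamma f\cdot\pi_\gamma(h+Th). \tag{13}$$

The expansion converges absolutely, because $|f|$ and $\sum_jT^j|f|\le(\pi|f|+Cw)/(1-\gamma)$ both lie in $L^2(\pi_\gamma)$.

By Lemma 1 again,

$$|\pi_\gamma T^jf|\le(1-\gamma)\sum_{k\ge j}|T^kf(x)|\le b\,r^j,\qquad\text{where } b=\frac{(1-\gamma)\,Cw(x)}{1-r}.$$

Hence the last term in (13) is at most $b^2(1+r)/(1-r)$. Divide (13) by $(1-\gamma)^2$, and use (10) and $\mathbb E[\tau_\gamma]=1/(1-\gamma)$. □
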